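# On the Asymptotic Behavior of Selfish Transmitters at Almost All Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the set of all Nash equilibria of a random access game with $n$ heterogeneous selfish transmitters. Their break-even success probabilities are drawn independently from a bounded density that is positive and right-continuous at the left endpoint $\alpha>0$ of its support. For every fixed channel whose success probability starts above $\alpha$ and decreases to zero with the number of interferers, the game almost surely has $\exp((s_*+o(1))\sqrt n)$ equilibria, with $s_*$ explicit. At all but an exponentially small fraction of them, the packet arrivals are close to one and the same Poisson distribution. For a receiver that decodes up to $K$ packets, where $K\to\infty$ and $K=o(n)$, this law has a sharp threshold at an explicit multiple of $(n/\log^2 n)^{2/3}$. Below the threshold, almost all equilibria are asymptotically Poisson. Above it, almost all have arrivals of bounded variance and a strictly higher throughput per unit of capacity.

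## I. Introduction

Classical analyses of random access take the number of packets sent in a slot to be Poisson. Inaltekin, Chiang, Poor and Wicker [1] asked whether selfish transmitters with different costs generate such traffic. At the fully-mixed Nash equilibrium (FMNE) of the collision channel, they found a Poisson term together with Bernoulli terms. They also showed that the FMNE can exist for every population size only if the costs converge. A population with dispersed costs must therefore play other equilibria, and it has very many of them.

We count these equilibria and determine the arrival distribution at almost all of them, under assumptions (C) and (G) below. Theorem 1 shows that, on every fixed channel, the Bernoulli terms disappear and the Poisson law is restored. Theorem 2 locates the capacity at which this stops being true for a receiver that decodes a growing number of packets.

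### A. Game Definition

Each of $n$ transmitters either transmits or backs off. A packet sent together with $k$ others is received with probability $g(k)$. Transmitter $i$ earns $1$ for a success, $-c_i$ for a failure, and $0$ for backing off. Its *threshold* $a_i=c_i/(1+c_i)$ is the success probability at which it breaks even. We assume the following throughout.

**(C)** The thresholds $a_1,a_2,\ldots\in(0,1)$ are independent, with a bounded density $f$. The support of $f$ has left endpoint $\alpha>0$ and right endpoint $\omega$. The density vanishes below $\alpha$, is right-continuous at $\alpha$, and satisfies $f(\alpha)=\rho>0$.

**(G)** The function $g:\{0,1,\ldots\}\to[0,1]$ is nonincreasing, $g(0)>\alpha$, and $g(k)\to0$.

The costs are drawn once and are known to all players. The *$K$-packet channel* has $g(k)=1$ for $k<K$ and $g(k)=0$ otherwise. The game of [1] is the case $K=1$.

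### B. A Note on Notation

The symbols $\mathbb P$ and $\mathbb E$ refer to the randomization of actions. The symbol $\mathbb E_a$ and the phrase "almost surely" (a.s.) refer to the thresholds. We let $N_n$ be the number of Nash equilibria, pure or mixed. The letter $C$ denotes constants that do not depend on $n$.

At a profile $p\in[0,1]^n$, the actions $X_i\sim Bern(p_i)$ are independent. The number of arrivals $S=S_n=\sum_iX_i$ has mean $\mu$ and variance $\sigma^2$. Omitting one or two terms gives $S_{-i}$ and $S_{-ij}$. A transmitter is *active* if $p_i>0$, *mixing* if $0<p_i<1$, and *sure* if $p_i=1$.

The variational distance $d_V$ is the $l^1$ distance between distributions. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and set $z=\Phi^{-1}(\alpha)$.

We use two standard facts about Bernoulli sums. The first is the bound of Barbour and Hall [2]:

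$$d_V(S,Po(\mu))\le \frac2\mu\sum_ip_i^2\le2\max_ip_i. \tag{1}$$

The second (see [3]) is that the distribution of $S$ is unimodal and that, for $\sigma\ge1$ and all integers $k$,

$$\Big|\mathbb P\{S\le k\}-\Phi\Big(\frac{k-\mu}\sigma\Big)\Big|+\Big|\sigma\,\mathbb P\{S=k\}-\phi\Big(\frac{k-\mu}\sigma\Big)\Big|\le\frac C\sigma. \tag{2}$$

By passing to a limit, (2) also holds for Poisson variables.

### C. Nash Equilibria of the Game

Let $\Delta(k)=g(k)-g(k+1)\in[0,1]$, and define

$$A=\mathbb Eg(S),\quad W=\mathbb E\Delta(S),\quad W_i=\mathbb E\Delta(S_{-i}),\quad v_i=\mathbb Eg(S_{-i}).$$

Thus $v_i$ is the success probability of transmitter $i$. Conditioning on $X_i$ gives

$$v_i=A+p_iW_i,\qquad |W_i-W|\le p_i. \tag{3}$$

A profile is a Nash equilibrium if and only if, for all $i$,

$$p_i>0\ \Longrightarrow\ v_i\ge a_i,\qquad\quad p_i<1\ \Longrightarrow\ v_i\le a_i. \tag{4}$$

In particular, every transmitter with $a_i<A$ is sure.

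Put $H(\lambda)=\mathbb Eg(Po(\lambda))$ and $h(\lambda)=-H'(\lambda)=\mathbb E\Delta(Po(\lambda))$. Then $0<h\le1$ on $(0,\infty)$. Define $\lambda_*$ and $B$ by

$$H(\lambda_*)=\alpha,\qquad B=\lambda_*h(\lambda_*).$$

For the $K$-packet channel with $K\to\infty$, (2) gives

$$\lambda_*=K-z\sqrt K+o(\sqrt K),\qquad h(\lambda_*)\sim\frac{\phi(z)}{\sqrt K},\qquad B\sim\phi(z)\sqrt K. \tag{5}$$

### D. Review: Collision Channel

For $K=1$, the equilibria are known explicitly [1, Theorem 1], [4]. Let $b_i=-\log a_i$ and $\bar b=\max_{i\le n}b_i$. There are $n$ pure equilibria. In addition, a set $T$ with $|T|\ge2$ is the active set of an equilibrium exactly when

$$\sum_{i\in T}(\bar b-b_i)\le\bar b, \tag{6}$$

with strict inequality if some member of $T$ attains $\bar b$. The equilibrium is then given by $-\log(1-p_i)=\sum_{j\in T}b_j/(|T|-1)-b_i$ for $i\in T$.

Counting the sets that satisfy (6) resembles counting the partitions of an integer into distinct parts. For a general channel we have no such formula, and the effective budget on the right of (6) depends on the arrival distribution itself.

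### E. Related Work

Selfish ALOHA with identical users is analyzed in [5]. The heterogeneous game is studied in [1] and [4]. Equilibrium conditions and a Poisson–Bernoulli approximation for multipacket reception appear in [6]. Cominetti, Scarsini, Schröder and Stier-Moses [7] obtain Poisson loads in congestion games in which each player is present with an exogenous, vanishing probability. Here the players choose their probabilities, and we must prove that these are typically small. Generic regularity of equilibria in related participation games is shown in [8].

Equilibria of games with random payoff tables have been counted by the replica method [9] and in expectation [10]. Our count holds almost surely, in a game with a single random parameter per player. To our knowledge, neither this count nor the two laws for typical equilibria have appeared before.

Lemma 2 adapts the classical theory of partitions into distinct parts [11], [12], [13], and the numerical constants in Theorem 1 come from that theory. Lemma 4 is a weighted form of the Kac–Rice method [14].

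## II. Limiting Behavior of $S_n$ on a Fixed Channel

An example shows that counting equilibria does not automatically favor the Poisson law.

**Example:** On the collision channel, let half of the transmitters have threshold $1/8$ and half have threshold $1/2$. This population violates (C). By (6), an active set may contain any number of transmitters of the first kind and at most one of the second. Almost all such sets contain about $n/4$ of the first kind and exactly one of the second. At the corresponding equilibria, $S_n$ converges in distribution to $Po(\log2)+Bern(3/4)$.

Under (C), the balance is different. Suppose that transmitters with small $p_i$ contribute a total rate $\lambda$. By (3) and (4), their thresholds satisfy $\sum(a_i-A)\approx\lambda W$, with $A\approx\alpha$. The product $\lambda W$ is therefore the budget available for choosing them. Our first lemma shows that, on every channel, a Bernoulli term strictly reduces this budget.

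**Lemma 1.** *Let $S'=Po(\lambda)+\sum_{j=1}^rBern(q_j)$ have independent terms, with $\lambda>0$ and $\mathbb Eg(S')>0$. Let $q=\max_jq_j$, with $q=0$ if $r=0$. Define $\ell\ge\lambda$ by $H(\ell)=\mathbb Eg(S')$. Then*

$$\ell h(\ell)-\lambda\,\mathbb E\Delta(S')\ \ge\ q\,e^{-\ell}\min_{[\lambda,\ell]}h^2 .$$

*Proof:* The case $r=0$ is trivial. For $r=1$, we have $\mathbb Eg(S')=H(\lambda)-qh(\lambda)$ and $\mathbb E\Delta(S')=h(\lambda)+qh'(\lambda)$. Hence

$$\int_\lambda^\ell h(t)\,dt=qh(\lambda). \tag{7}$$

Write $h(t)=e^{-t}D(t)$, where $D(t)=\sum_k\Delta(k)t^k/k!$. The coefficients of $D$ are nonnegative, so $D$ is nondecreasing and $\log D$ is convex in $\log t$. Thus $\kappa(t)=tD'(t)/D(t)$ is nondecreasing.

Let $L=\ell-\lambda$ and $R(s)=D(\lambda+s)/D(\lambda)\ge1$. Using $th'(t)=(\kappa(t)-t)h(t)$ and (7),

$$\begin{aligned}
\ell h(\ell)-\lambda\,\mathbb E\Delta(S')
&=\int_\lambda^\ell\big[1-(t-\lambda)+\kappa(t)-\kappa(\lambda)\big]h(t)\,dt\\
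&\ge h(\lambda)\int_0^L(1-s)e^{-s}R(s)\,ds .
\end{aligned}$$

By (7), $\int_0^Le^{-s}(R(s)-1)\,ds=q-1+e^{-L}\le e^{-L}$. Also $\int_0^L(1-s)e^{-s}ds=Le^{-L}$. Consequently,

$$\int_0^L(1-s)e^{-s}R(s)\,ds\ge Le^{-L}-(L-1)_+e^{-L}=\min(L,1)\,e^{-L}.$$

Since $h\le1$, (7) gives $\min(L,1)\ge qh(\lambda)$. This proves the case $r=1$. The argument used only that $g$ takes values in $[0,1]$ and decreases to zero.

For $r>1$, order the terms so that $q_1=q$. Apply the case just proved to the function $\tilde g(k)=\mathbb Eg\big(k+\sum_{j<r}Bern(q_j)\big)$. This removes the last Bernoulli term and raises the Poisson mean. It keeps $\mathbb Eg(S')$ fixed and does not decrease $\lambda\mathbb E\Delta(S')$. Repeat until only $Bern(q_1)$ remains. The Poisson mean then lies in $[\lambda,\ell]$, and the case $r=1$ for $g$ finishes the proof. ∎

Next, we count the sets of transmitters that fit within a budget $b$. Put

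$$\mathcal E_n(b)=\pi\sqrt{\rho nb/3}.$$

**Lemma 2.** *Fix $b_0>0$. Almost surely, the following hold for large $n$, uniformly in $b_0\le b\le n^{3/4}$. Here $T$ ranges over subsets of $\{1,\ldots,n\}$.*

*(i) At most $\exp(C\sqrt{nb})$ sets satisfy $\sum_T|a_i-x|\le b$ for some real $x$.*

*(ii) Let $\epsilon_n\to0$. At most $\exp((1+o(1))\mathcal E_n(b))$ sets admit an $x$ such that $x\le a_i\le\alpha+\epsilon_n$ on $T$ and $\sum_T(a_i-x)\le b$.*

*(iii) For each $\theta\in(0,1)$ there is a constant $C_\theta$ such that at least $\exp((1-\theta)\mathcal E_n(b))$ sets satisfy*

$$\sum_T(a_i-\alpha)\le b,\qquad \max_T(a_i-\alpha)\le C_\theta\sqrt{b/n},\qquad |T|\ge\sqrt{nb}/C_\theta .$$

*Proof:* Cut $[0,1]$ into cells of length $n^{-0.9}$. By Bernstein's inequality and the Borel–Cantelli lemma, a.s. for large $n$ the number of thresholds in each cell is within $n^{0.06}$ of its mean. Hence, uniformly over intervals $\mathcal I$ of length at least $n^{-3/4}$,

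$$\#\{i\le n:a_i\in\mathcal I\}=n\int_{\mathcal I}f+o(n|\mathcal I|). \tag{8}$$

Let $\beta$ be a fixed multiple of $\sqrt{n/b}$. Apply (8) to intervals of length $\tau/\beta$, and then let $\tau\to0$. Since $\int_0^\infty\log(1+e^{-t})\,dt=\pi^2/12$, we obtain

$$\sum_{i\le n:\,a_i\ge x}\log\big(1+e^{-\beta(a_i-x)}\big)=(\rho+o(1))\frac{\pi^2n}{12\beta} \tag{9}$$

uniformly for $\alpha\le x\le\alpha+\epsilon_n$. In the same way, boundedness of $f$ gives $\sum_{i\le n}\log(1+e^{-\beta|a_i-x|})\le Cn/\beta$ for every $x$.

For a nonempty $T$, we may take $x$ to be one of the $n$ thresholds: a median over $T$ in (i), and the minimum over $T$ in (ii). For a given $x$, the number of sets is at most $e^{\beta b}\prod_i(1+e^{-\beta|a_i-x|})$, where in (ii) the product runs over $a_i\ge x$. Taking $\beta=\pi\sqrt{\rho n/(12b)}$ proves (i) and (ii).

For (iii), take $\beta=(1+\theta)\pi\sqrt{\rho n/(12b)}$ and $\psi(t)=1/(1+e^t)$. Consider $j_0$ consecutive intervals of length $\tau/\beta$, starting at $\alpha$. From the thresholds in the $j$th interval, select a fraction $\psi(j\tau)$, rounded down, in every possible way. By (8), each resulting set has

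$$\sum_T(a_i-\alpha)\le(\rho+o(1))\,n\beta^{-2}\,\tau\sum_{j\le j_0}j\tau\,\psi(j\tau).$$

The logarithm of the number of sets is $(\rho+o(1))n\beta^{-1}\tau\sum_{j\le j_0}\mathsf H(\psi(j\tau))$, where $\mathsf H$ is the binary entropy in nats. The two Riemann sums approximate $\int_0^\infty t\psi(t)\,dt=\pi^2/12$ and $\int_0^\infty\mathsf H(\psi(t))\,dt=\pi^2/6$. Fixing $\tau$ small and $j_0\tau$ large proves (iii). ∎

The next lemma turns these sets into exact equilibria. Its second case will be used in Section III.

**Lemma 3.** *Suppose that $g$ is fixed, or that $g$ is the $K$-packet channel with $K\to\infty$ and $K=o(n^{2/3})$. Then a.s. $\log N_n\ge(1-o(1))\mathcal E_n(B)$.*

*Proof:* Fix $\theta\in(0,1/2)$ and write $h_*=h(\lambda_*)$. Let $\Lambda=[\lambda_*-\tau\sqrt{\lambda_*},\,\lambda_*+\tau\sqrt{\lambda_*}]$. Fix $\tau>0$ so small that, for large $n$ and all $\mu\in\Lambda$,

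$$|\mu/\lambda_*-1|\le\theta,\qquad |h(\mu)/h_*-1|\le\theta/2.$$

The function $H-\alpha$ is positive at the left endpoint of $\Lambda$ and negative at the right endpoint, and both values stay away from zero. These facts follow from continuity and strict monotonicity of $H$ when $g$ is fixed, and from (2) in the second case.

Take any set $T$ from Lemma 2(iii) with $b=(1-\theta)^3B$. For $(w,\mu)$ in the box $[(1-\theta)h_*,(1+\theta)h_*]^T\times\Lambda$, define

$$p_i=\frac{a_i-\alpha+\xi}{w_i}\quad(i\in T),\qquad p_i=0\quad(i\notin T),$$

where $\xi=\xi(w,\mu)$ is determined by $\sum_ip_i=\mu$. Since $\sum_T(a_i-\alpha)/w_i\le(1-\theta)^2\lambda_*<\mu$, we have

$$0<\xi\le4B/|T|=O(\sqrt{B/n})=o(1).$$

Thus $p_i>0$ on $T$, and $\max_ip_i=O(\sqrt{B/n}/h_*)=o(1)$. In the second case, this last bound is $O(K^{3/4}/\sqrt n)$ by (5).

Uniformly over the box and over $T$, we therefore have

$$A=H(\mu)+o(1),\qquad W_i=(1+o(1))h(\mu).$$

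For fixed $g$, this follows from (1) and (3). In the second case it follows from (2), because $W_i=\mathbb P\{S_{-i}=K-1\}$, $\sigma^2\sim\mu$ and $K-\mu=O(\sqrt K)$.

For large $n$, the continuous function $w_i-W_i$ is thus negative on the lower $w_i$-face of the box and positive on the upper one. The function $\alpha-\xi-A$ behaves in the same way on the two $\mu$-faces. The Poincaré–Miranda theorem [15] states that functions with these boundary signs have a common zero in the box.

At that zero, (3) gives $v_i=a_i$ on $T$, and $v_i=A<\alpha\le a_i$ off $T$. So $T$ is the active set of an equilibrium. Letting $\theta\to0$ completes the proof. ∎

For the rest of this section, $g$ is fixed. Choose $k_0$ with $g(k_0)\le\alpha/2$. An active transmitter has $v_i\ge\alpha$, and hence $\mathbb P\{S_{-i}<k_0\}\ge\alpha/2$. The variance of $S_{-i}$ is at most its mean, so Chebyshev's inequality bounds that mean. Thus there is an integer $M\ge1$ such that $\mu\le M$ at every equilibrium.

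It follows that at most $M$ transmitters have $a_i<A$. By (8), a.s. for large $n$ every equilibrium satisfies

$$\mu\le M,\qquad A\le\alpha+n^{-3/4}. \tag{10}$$

Given $\delta\in(0,1)$, associate with each profile the set $T=\{i:0<p_i\le\delta\}$ and the rate $\lambda_T=\sum_Tp_i$. Define

$$s_*=\pi\sqrt{\frac{\rho B}3},\qquad \zeta=\frac{s_*}{2B},\qquad m_*=\frac{\rho\log2}\zeta=\frac{\log2}\pi\sqrt{12\rho B}.$$

The following upper bound counts the equilibria themselves. It does not require an equilibrium to be determined by its active set.

**Lemma 4.** *There is a deterministic $r(\delta)$, tending to $0$ with $\delta$, such that for each $b>0$ and $|\tau|\le1$, a.s.*

$$\limsup_{n\to\infty}\frac1{\sqrt n}\log\sum e^{\tau|T|}\le s_*+\zeta(b-B)+(e^\tau-1)m_*+r(\delta).$$

*The sum runs over all equilibria with $\lambda_TW\le b$.*

*Proof:* Round $\lambda_T$ and $W+\delta$ up to positive multiples $\lambda$ and $w$ of $\delta$. Only boundedly many pairs occur, and each has $\lambda w\le b+(2M+3)\delta$. It suffices to treat one pair.

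Let $\Omega$ be the deterministic set of profiles satisfying (10), $\lambda_T\le\lambda$ and $W+\delta\le w$. Let $Z$ be the sum of $e^{\tau|T|}$ over the equilibria in $\Omega$.

Fix the sets $T$, $T'=\{i:\delta<p_i<1\}$ and $U=\{i:p_i=1\}$, and put $I=T\cup T'$. Note that $|T'|+|U|\le M/\delta$. An equilibrium with this pattern solves $v_i(p)=a_i$ for $i\in I$. The Jacobian $J=(\partial v_i/\partial p_j)_{i,j\in I}$ has zero diagonal and off-diagonal entries $-\mathbb E\Delta(S_{-ij})$.

We first bound $\det J$ on $\Omega$. Write $-J=F+F'$, where $F'_{ij}=W_i+W_j-W$. The matrix $F'$ has rank at most two, and its rows have $l^1$ norm at most $2n$. By (3), $|F_{ii}|\le W+2p_i$. For $i\ne j$, conditioning on $X_i$ and $X_j$ gives

$$F_{ij}=p_ip_j\,\mathbb E\big[\Delta(S_{-ij}+2)-2\Delta(S_{-ij}+1)+\Delta(S_{-ij})\big].$$

So $|F_{ij}|\le2p_ip_j$, and row $i$ of $F$ has $l^1$ norm at most $w+4Mp_i$.

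Expand the determinant by multilinearity in the rows. Terms with three or more rows from $F'$ vanish, and each remaining term is bounded by the product of its row norms. Since $w\ge\delta$ and $\sum_ip_i\le M$,

$$|\det J|\le C_\delta n^4\prod_{i\in I}(w+4Mp_i)\le C_\delta\,e^{4M^2/\delta}\,n^4w^{|I|}. \tag{11}$$

Now let $\beta=\zeta\sqrt n$, $\chi(a)=(1+e^{-\beta(a-\alpha)})^{-1}$ and $\bar\chi=\mathbb E_a\chi(a_1)\ge1/2$. We estimate the mean of $Z\prod_{i\le n}\chi(a_i)$. The product discounts the rare populations that have unusually many thresholds near $\alpha$.

Drop the equilibrium conditions outside $I$. By the area formula [14], that is, change of variables counted with multiplicity, the fixed pattern contributes at most

$$e^{\tau|T|}\,\bar\chi^{\,n-|I|}\int|\det J|\prod_{i\in I}f(v_i)\chi(v_i)\,dp_I. \tag{12}$$

The integral runs over the profiles in $\Omega$ with this pattern. It is read as $1$ if $I$ is empty.

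Let $\rho_\delta=\sup_{a\le\alpha+2\delta}f(a)$. For $i\in T$ and large $n$, (3) and (10) give both $v_i\le\alpha+2\delta$ and $v_i\le\alpha+n^{-3/4}+wp_i$. Hence

$$f(v_i)\chi(v_i)\le\rho_\delta\,e^{\beta n^{-3/4}}\chi(\alpha+wp_i).$$

Insert this and (11) into (12), and multiply the integrand by $e^{\beta w(\lambda-\sum_Tp_i)}\ge1$. The resulting bound factorizes. Each $i\in T'$ contributes a bounded factor, and each $i\in T$ contributes at most

$$u:=e^{\tau+\beta n^{-3/4}}\rho_\delta\int_0^\infty we^{-\beta wt}\chi(\alpha+wt)\,dt=(1+o(1))\frac{e^\tau\rho_\delta\log2}\beta .$$

There are only polynomially many choices of $T'$ and $U$. Summing over $T$ by the binomial theorem gives

$$\mathbb E_a\Big[Z\prod_{i\le n}\chi(a_i)\Big]\le n^{C_\delta}e^{\beta\lambda w}(u+\bar\chi)^n.$$

By (C), $\bar\chi=1-(\rho+o(1))\log2/\beta$. The logarithm of the right-hand side is therefore

$$\sqrt n\,\big[\zeta\lambda w+(e^\tau\rho_\delta-\rho)\log2/\zeta+o(1)\big].$$

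By Markov's inequality and the Borel–Cantelli lemma, a.s. $Z\prod_i\chi(a_i)$ is eventually at most $n^2$ times this bound on its mean. By (9),

$$-\sum_{i\le n}\log\chi(a_i)=(s_*/2+o(1))\sqrt n.$$

Since $\zeta B=s_*/2$, the lemma follows with $r(\delta)=\zeta(2M+3)\delta+e(\rho_\delta-\rho)\log2/\zeta$. ∎

We can now state the first main result.

**Theorem 1.** *Assume (C), and let $g$ be any fixed channel satisfying (G). Almost surely, $N_n$ is finite for large $n$, and*

$$\lim_{n\to\infty}\frac{\log N_n}{\sqrt n}=s_*=\pi\sqrt{\frac{\rho\,\lambda_*h(\lambda_*)}3}.$$

*For every $\epsilon>0$ there is an $\eta>0$ such that, a.s. for large $n$, all but a fraction $e^{-\eta\sqrt n}$ of the equilibria satisfy*

$$d_V(S_n,Po(\lambda_*))\le\epsilon,\qquad \max_ip_i\le\epsilon,\qquad \Big|\frac{\#\{i:p_i>0\}}{\sqrt n}-m_*\Big|\le\epsilon .$$

*Proof:* At an equilibrium, let $q=\max_{i\notin T}p_i$, an empty maximum being $0$. We claim that, for small $\delta$ and large $n$,

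$$\lambda_TW\le\max\{B/2,\ B+r'(\delta)-cq\}, \tag{13}$$

where $c>0$ does not depend on $\delta$, and $0\le r'(\delta)\to0$ as $\delta\to0$.

The claim is clear if $\lambda_T\le B/2$. Otherwise $T$ is nonempty, and any $i\in T$ gives $\alpha\le a_i=v_i\le A+\delta$. Together with (10), this yields $|A-\alpha|\le\delta$.

Replace $\sum_TX_i$ by an independent $Po(\lambda_T)$, and call the new total $S'$. By (1),

$$|\mathbb Eg(S')-\alpha|\le2\delta,\qquad |\mathbb E\Delta(S')-W|\le\delta.$$

The number $\ell$ in Lemma 1 therefore tends uniformly to $\lambda_*$ as $\delta\to0$. That lemma gives (13) with $c=e^{-\lambda_*-1}\min_{[B/2,\lambda_*+1]}h^2$.

*Number of equilibria.* By (13), Lemma 4 with $b=B+r'(\delta)$ covers all equilibria. Taking $\tau=0$ and letting $\delta\to0$ along a sequence gives $\limsup n^{-1/2}\log N_n\le s_*$. Lemma 3 gives the matching lower bound.

*Arrival distribution.* Fix $\theta\in(0,1)$ and take $\delta<\theta$. An equilibrium with $\max_ip_i>\theta$ has $q>\theta$. By (13) and Lemma 4, the number of such equilibria has exponent strictly below $s_*$ once $\delta$ is small. They form an exponentially small fraction.

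Consider any other equilibrium. By (10) and $g(0)>\alpha$, it is not the zero profile, so it has a mixing transmitter. As above, $|A-\alpha|\le\theta$ for large $n$. By (1),

$$d_V(S,Po(\mu))\le2\theta,\qquad |H(\mu)-\alpha|\le2\theta.$$

The second inequality forces $\mu\to\lambda_*$ as $\theta\to0$. A sufficiently small $\theta$ gives the first two assertions.

*Number of active transmitters.* This number differs from $|T|$ by at most $M/\delta$. Let $0<\tau\le1$, and apply Lemma 4 with $b=B+r'(\delta)$ and $\pm\tau$. The number of equilibria with $\pm(|T|/\sqrt n-m_*)\ge\epsilon/2$ has exponent at most

$$s_*+(e^{\pm\tau}-1\mp\tau)m_*-\tau\epsilon/2+\zeta r'(\delta)+r(\delta).$$

This is below $s_*$ if we choose first $\tau$ and then $\delta$ small. ∎

On the collision channel of [1], the typical arrival distribution is thus $Po(\log(1/\alpha))$, and $s_*=\pi\sqrt{\rho\alpha\log(1/\alpha)/3}$. On every channel, the limiting distribution depends on the costs only through $\alpha$.

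## III. Limiting Behavior of $S_n$ When the Capacity Grows

We now consider the $K$-packet channel with $K=K_n\to\infty$ and $K=o(n)$. Every set of $K$ sure transmitters, with all others backing off, is an equilibrium. For large $K$, these $\binom nK$ pure equilibria compete in number with the Poisson ones.

Let $Q=\mathbb P\{S=K\}$, and let $\Theta=\mathbb E[S\,\mathbf 1\{S\le K\}]$ be the throughput. At an equilibrium, let $I$ and $U$ be the sets of mixing and sure transmitters. By (4), active transmitters have $v_i>0$, and transmitters that are not sure have $v_i<1$. Hence either $I=\emptyset$ and $|U|=K$, or $1\le K-|U|\le|I|-1$. In both cases $Q>0$.

Put $y_i=\mathbb P\{X_i=1\mid S=K\}$ and $V=\sum_iy_i(1-y_i)$. Then

$$v_i=A+Qy_i,\qquad \sum_iy_i=K, \tag{14}$$

$$Q^2V=\sum_ip_i(1-p_i)\,\mathbb P\{S_{-i}=K-1\}\,\mathbb P\{S_{-i}=K\}. \tag{15}$$

We need two auxiliary results.

**Lemma 5.** *On the $K$-packet channel, there is at most one equilibrium with given sets $I$ and $U$.*

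*Proof:* Let $m=|I|$ and $k=K-|U|$. We may assume $1\le k\le m-1$. Discard the transmitters outside $I$ and replace $K$ by $k$.

The conditional law of $(X_i)$ given $S=k$ is an exponential family. Its natural parameter is the vector of log-odds, modulo a common additive constant. Its mean map is a diffeomorphism onto $\mathcal Y=\{y\in(0,1)^m:\sum y_i=k\}$. This is the standard mean-value parametrization; see [16] for this family.

Adding a common constant to the log-odds leaves $y$ unchanged and moves $A$ from $1$ to $0$ with negative derivative. Thus $(A,y)\in(0,1)\times\mathcal Y$ are smooth global coordinates on $(0,1)^m$. In these coordinates, $v=A\mathbf 1+Q(A,y)\,y$.

The matrix $-\partial v/\partial p$ has zero diagonal and off-diagonal entries $\mathbb P\{S_{-ij}=k-1\}$. Up to positive scalings of rows and columns, it is the Hessian of the elementary symmetric polynomial of degree $k+1$, evaluated at the odds. For $2\le k+1\le m$, this Hessian is nonsingular at every positive point, by [17, Theorem 1.1(i)] applied to the uniform matroid. The Jacobian determinant of $v$ in the coordinates $(A,y)$ therefore has a constant nonzero sign.

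The equation $v=a$ forces

$$Q=q(A):=\frac{\sum_ia_i-mA}k,\qquad y=y(A):=\frac{a-A\mathbf 1}{q(A)}.$$

The conditions $0<A<1$ and $0<a_i-A<q(A)$ are linear in $A$, so they define an open interval. The solutions correspond to the zeros in this interval of $\psi(A)=Q(A,y(A))-q(A)$.

Along the curve $A\mapsto(A,y(A))$, we have $v=a+\psi(A)y(A)$. At a zero of $\psi$, the differential of $v$ thus sends $(1,y'(A))$ to $\psi'(A)y$. For $e\perp\mathbf 1$, it sends $(0,e)$ to $Qe$ plus a multiple of $y$. With a fixed basis $e_1,\ldots,e_{m-1}$ of $\mathbf 1^\perp$, its determinant is

$$\psi'(A)\,Q^{m-1}\det(y,e_1,\ldots,e_{m-1}).$$

The last factor is a nonzero constant, because $\sum y_i=k$. So $\psi'$ has the same strict sign at every zero of $\psi$. On an interval, this allows at most one zero. ∎

**Lemma 6.** *Almost surely, the following hold uniformly over equilibria.*

*(i) Every active transmitter has $a_i\le A+Q$, and at most $K$ transmitters have $a_i<A$. Moreover,*

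$$\sigma Q\le C,\quad Q^2V\le C,\quad \sigma^2\le(1+o(1))K,\quad \Theta=K(A+Q)+O(\sqrt K).$$

*(ii) Along any sequence of equilibria with $n\to\infty$ and $Q\to0$,*

$$A\to\alpha,\qquad \mu=K-z\sigma+o(\sigma),\qquad QV=(\phi(z)+o(1))\sigma .$$

*Proof:* The first sentence follows from (4), (14) and $|U|\le K$. Since $K=o(n)$ and some transmitter is active, it implies

$$\mathbb P\{S<K\}=A\le\alpha+o(1),\qquad \mathbb P\{S\le K\}=A+Q\ge\alpha. \tag{16}$$

Chebyshev's inequality now gives $|\mu-K|\le C\sigma$. Since $\sigma^2\le\mu$, we get $\sigma^2\le(1+o(1))K$. Also,

$$0\le K(A+Q)-\Theta=\mathbb E(K-S)_+\le|\mu-K|+\sigma=O(\sqrt K).$$

The bounds on $\sigma Q$ and $Q^2V$ follow from (2) and (15) when $\sigma\ge2$. When $\sigma<2$, they follow by bounding each probability by $1$.

Suppose that $Q\to0$. Then $A\to\alpha$ by (16). By unimodality, all point probabilities on one side of $K$ are at most $Q$. That side carries mass at least $\min(\alpha,1-\alpha)-o(1)$, so Chebyshev's inequality forces $\sigma\to\infty$.

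By (2), $(K-\mu)/\sigma\to z$ and $\sigma Q\to\phi(z)$. Both probabilities in (15) equal $(1+o(1))Q$, uniformly in $i$. Hence $V\sim\sigma^2$, which proves (ii). ∎

**Theorem 2.** *Assume (C). Consider the $K$-packet channel with $K=K_n\to\infty$ and $K=o(n)$, and let*

$$K_n^*=\left(\frac{3\pi^2\rho\,\phi(z)\,n}{\log^2n}\right)^{2/3}.$$

*Almost surely, the following hold for every $\epsilon>0$.*

*(a) If $\limsup K_n/K_n^*<1$, then $\log N_n\sim\pi\sqrt{\rho\phi(z)n/3}\;K^{1/4}$. All but a vanishing fraction of the equilibria satisfy*

$$d_V(S_n,Po(\lambda_*))\le\epsilon,\qquad |\Theta/K-\alpha|\le\epsilon .$$

*(b) If $\liminf K_n/K_n^*>1$, then $N_n=\binom nKe^{o(K)}$. All but a vanishing fraction of the equilibria satisfy*

$$\operatorname{Var}(S_n)\le C_0,\qquad \Theta/K\ge\omega-\epsilon,$$

*where $C_0$ depends only on $f$.*

*Proof:* Put

$$s=\mathcal E_n(\phi(z)\sqrt K),\qquad u=K\log(n/K),\qquad R=s/K.$$

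The ratio $u/s$ increases with $K$ for $K\le e^{-4/3}n$, and it tends to $\gamma^{3/4}$ when $K\sim\gamma K_n^*$. Hence, for some $\eta>0$ and all large $n$, we have $u\le(1-\eta)s$ in case (a) and $s\le(1-\eta)u$ in case (b).

Fix $x\ge1$, to be chosen later. Call an equilibrium *diffuse* if $Q\le x/\sqrt K$, and *concentrated* otherwise. By Lemma 5, it suffices to count the pairs $(I,U)$. We use the bound $\sum_{j\le k}\binom\nu j\le(e\nu/k)^k$, valid for $\nu\ge k$.

*Diffuse equilibria.* By Lemma 6(i) and (8), the active transmitters are among those with the $\nu$ lowest thresholds, where

$$\nu\le K+Cnx/\sqrt K\le C_xK(1+R^2).$$

Fix $\delta\in(0,1)$. By (14), at most $K/\delta$ transmitters have $y_i>\delta$, and these include all the sure ones. The number of ways to choose them and label each as sure or mixing is at most

$$\exp\big(C_{x,\delta}K\log(2+R)\big)=e^{o(s+u)}.$$

The equality holds because $s+u=K(R+\log(n/K))$ and $n/K\to\infty$.

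The other active transmitters are mixing. By (14) and Lemma 6(ii), their thresholds lie in $[A,\alpha+o(1)]$ and satisfy

$$\sum(a_i-A)=Q\sum y_i\le\frac{QV}{1-\delta}=\frac{(\phi(z)+o(1))\sigma}{1-\delta}.$$

Apply Lemma 2(ii) and let $\delta\to0$. For each fixed $\gamma>0$, we get

$$\log\#\{\text{diffuse equilibria with }\sigma^2\le\gamma K\}\le\gamma^{1/4}s+o(s+u). \tag{17}$$

Since $\sigma^2\le(1+o(1))K$, there are at most $e^{s+o(s+u)}$ diffuse equilibria in all.

*Concentrated equilibria.* Divide these into $O(\log n)$ classes $q/2<Q\le q$, where $q\in(x/\sqrt K,1]$ is a power of $1/2$. Within a class, (14) and Lemma 6(i) give

$$\sum_{i\in I:\,y_i\le1/2}|a_i-A|+\sum_{i\in I:\,y_i>1/2}|a_i-A-Q|\le2QV\le C/q.$$

Two applications of Lemma 2(i) show that

$$\log\#\{\text{choices of }I\}\le C_1\sqrt{n/q}\le C_2s/\sqrt x, \tag{18}$$

where $C_1$ and $C_2$ do not depend on $x$. If the active transmitters are among the $\nu\ge K$ lowest, there are at most $(e\nu/K)^K$ choices of $U$.

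*Case (a).* Here $K=o(n^{2/3})$, so Lemma 3 and (5) give $\log N_n\ge(1-o(1))s$. Choose $x$ with $C_2/\sqrt x\le\eta/2$. Taking $\nu=n$ and noting that $K=o(u)$, we find at most $e^{(1-\eta/2+o(1))s}$ concentrated equilibria.

By (17), it follows that $\log N_n\sim s$. Moreover, for each $\gamma<1$, all but a vanishing fraction of the equilibria are diffuse with $\sigma^2>\gamma K$. For these, Lemma 6 and (5) give $\Theta/K\to\alpha$ and

$$\frac1\mu\sum_ip_i^2=1-\frac{\sigma^2}\mu\le1-\gamma+o(1),\qquad \frac{|\mu-\lambda_*|}{\sqrt{\lambda_*}}\le|z|(1-\sqrt\gamma)+o(1).$$

Pinsker's inequality gives $d_V(Po(\mu),Po(\lambda_*))\le\sqrt2\,|\mu-\lambda_*|/\sqrt{\lambda_*}$. Combining this with (1) and taking $\gamma$ close to $1$ proves (a).

*Case (b).* Here $K/\sqrt n\to\infty$. The pure equilibria give

$$N_n\ge\binom nK=(en/K)^Ke^{-o(K)}.$$

This is at least $e^u$, so the diffuse equilibria form a vanishing fraction.

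Choose $x$ with $C_2/\sqrt x\le1/4$. In the class $q$, Lemma 6(i) and (8) allow $\nu\le K+C_3nq$, where $C_3\ge1$ depends only on $f$. The logarithm of the ratio of the class size to $\binom nK$ is therefore at most

$$C_1\sqrt{n/q}+K\log(K/n+C_3q)+o(K). \tag{19}$$

If $C_3q\le K/n$, then (19) is at most $s/4-u+O(K)$, which is below $-K$ for large $n$. Otherwise, (19) is at most $\Psi(q)+o(K)$, where

$$\Psi(q)=C_1\sqrt{n/q}+K\log(2C_3q)$$

is convex in $\log q$. At $q_0=e^{-2}/(2C_3)$, we have $\Psi(q_0)=-2K+o(K)$. Since $s\le u\le K\log K$, for large $n$ we also have

$$\Psi(x/\sqrt K)\le\frac s4-\frac K2\log K+O(K)\le-2K.$$

By convexity, every class with $q\le q_0$ has size at most $e^{-K}\binom nK$. Together, these classes form a vanishing fraction.

The remaining equilibria have $Q>q_0/2$, so Lemma 6(i) bounds $\sigma^2$ by a constant $C_0$. They lie in boundedly many classes. By (18), they offer only $e^{O(\sqrt n)}=e^{o(K)}$ choices of $I$. Taking $\nu=n$ gives $N_n=\binom nKe^{o(K)}$.

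Finally, consider those among them with $A+Q\le\omega-\epsilon/2$. A positive fraction of the thresholds exceed $\omega-\epsilon/2$, so we may take $\nu\le(1-c)n$ for some $c>0$. These equilibria form a fraction at most $(1-c)^Ke^{o(K)}\to0$. For the others, Lemma 6(i) gives $\Theta/K\ge\omega-\epsilon$ for large $n$. ∎

## IV. Conclusion

We have counted the Nash equilibria of a large random access game with costs dispersed as in (C), and identified the traffic at almost all of them. On every fixed channel satisfying (G), the number of equilibria follows a law of Hardy–Ramanujan type. At a typical equilibrium, about $m_*\sqrt n$ transmitters are active and their arrivals are asymptotically Poisson.

On the $K$-packet channel with $K=o(n)$, the Poisson law persists up to $K_n^*$. Beyond that point the typical variance is bounded, and the typical throughput per unit of capacity rises from $\alpha$ to at least $\omega$. If the costs are unbounded, then $\omega=1$, and almost all equilibria above the threshold asymptotically use the full capacity.

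These statements weight all equilibria equally. Theorem 1 also covers any selection rule that gives each equilibrium probability at most $e^{o(\sqrt n)}/N_n$. The results do not describe the limits of learning dynamics, or the critical window $K\sim K_n^*$.
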